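# A Support Vector Machine That Never Anti-learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** On some linearly separable distributions the hard margin SVM fits an i.i.d. training sample perfectly and misclassifies almost everything else. We ask whether a separating hyperplane can be chosen so that this never happens, and show that it can. It suffices to take the feasible weight vector nearest to a large Gaussian vector, instead of the one nearest to the origin. For every separable distribution and every sample size $n\ge 1$ the expected accuracy then exceeds $1/2$. The probability of accuracy at most $a$ is at most $(2a)^n$, and the base $2a$ is optimal.

We also determine the worst-case learning curve of this machine to within $O(1/n)$, both for a given margin and for a given dimension. These curves include the small sample range, where anti-learning occurs and the usual bounds are vacuous.

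## 1 Introduction

Kowalczyk [1] showed that the outcomes of a 0-sum game, the WL-game, are *anti-learnable*. The SVM, the perceptron and the centroid, trained on a small i.i.d. sample, misclassify all modes of the game which they have not seen. Regularization, common kernels and boosting do not help. The remedy in [1] is a *reverser*, which flips the classifier when internal cross-validation reports a result below chance. A flipped SVM, however, is wrong on every training example.

This suggests a question. *Is there a rule which always fits the training data with a hyperplane, and is never worse than guessing, on any distribution and at any sample size?*

We show that a small change to the SVM gives such a rule (Section 2). The modified machine runs no cross-validation, but it contains a reverser implicitly. Given the support vectors, the component of the weight vector orthogonal to them has two equally likely signs. The remaining training examples act as a validation set for that sign. In Section 3 we find how fast the machine learns in the worst case. One family of datasets is essentially extremal both for the probability of anti-learning and for the learning curve under a margin condition.

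**Links to related research.** Anti-learning of kernel machines is analysed in [1,2]. The guarantee for the reverser in [1] concerns data satisfying a particular kernel inequality. The leave-one-out bounds for the SVM [3], and the high probability bounds of optimal order [4,5], are vacuous until $n$ exceeds the dimension or the inverse squared margin.

The closest distribution-free guarantee we know comes from monotone learning [6,7]. Bousquet et al. [6] show that choosing between a classifier and its negative on held-out data gives expected error at most $1/2$. The last step of our Lemma 3 is of the same kind, but their output need not fit the training data.

Regularization towards a random point is used in ensembles [8] and constrained Bayesian inference [9]. We use the standard geometry of Gaussian projections onto cones [10,11]. Slawski and Hein [12] studied such projections under a margin condition, obtaining bounds of order $\gamma^{-2}\log n$ and analysing the equi-correlated design which reappears in Section 3.1. Our tail bound adapts the Alon–Kalai proof of the Upper Bound Theorem [13]; a related inequality for random convex programs is in [14]. Theorem 3 rests on a theorem of Wagner and Welzl [15].

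## 2 Support Vector Machine with a Random Start

**Data.** We represent an example $(x,y)\in\mathbb R^d\times\{\pm1\}$ by $z:=yx$ and denote its law by $\mu$. A bias can be included as a constant feature. We call $\mu$ *separable* if some unit vector $u$ satisfies $u\cdot z>0$ almost surely. It has *margin* $\gamma$ if, in addition, $u\cdot z\ge\gamma\|z\|$. The training sample $z_1,\dots,z_n$ is i.i.d., and $m:=n+1$ throughout.

A simple dataset of the WL type is the uniform law on the $d$ *modes*

$$z=e_j-\tfrac1{2d}(e_1+\dots+e_d),\qquad j=1,\dots,d. \tag{1}$$

It is separable, and different modes have negative dot products. The SVM solution is a nonnegative combination of training vectors, so its accuracy here is at most $n/d$.

**Algorithm 1 (random start SVM). Given:** a training sample and a scale $\sigma\ge0$;

1. Draw $g\sim N(0,I_d)$, independently of the sample;
2. Calculate $w_\sigma:=\arg\min\{\|w-\sigma g\|^2 : w\cdot z_i\ge1,\ i=1,\dots,n\}$;

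**Output classifier:** $f_\sigma(x):=\operatorname{sgn}(w_\sigma\cdot x)$.

The case $\sigma=0$ is the ordinary homogeneous SVM. Our main object is the parameter-free limit $f_\infty:=\lim_{\sigma\to\infty}f_\sigma$. By Lemma 1 below it exists, and on any finite set it agrees with $f_\sigma$ for all large $\sigma$. Each of these classifiers is correct on the whole training sample.

**Performance metrics.** We put $ACC(f):=\mu\{z:f(z)=1\}$, so a zero score counts as an error. For equiprobable classes this is the accuracy of [1]. The learning curve is

$$\mathrm{err}_\sigma(\mu,n):=1-\mathbb E\,ACC(f_\sigma),$$

where the expectation is over the sample and $g$. The area under the ROC curve ($AROC$) is treated in Corollary 2.

### 2.1 Support Sets and Leave-One-Out Errors

Suppose that the vectors $z_i$, $i\in B$, are linearly independent. Let $P_B$ be the orthogonal projection onto their span and put $p_B:=g-P_Bg$. Let $v_B$ be the vector in that span with $v_B\cdot z_i=1$ for all $i\in B$. Define

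$$U_B^{\pm}:=\{z : (\pm\sigma p_B+v_B)\cdot z\ge1\ \text{ for all large }\sigma\}.$$

We call an index set $B$ *admissible* if its vectors are linearly independent and $-P_Bg$ is a combination of them with strictly positive coefficients. The empty set is admissible, with $p_\emptyset=g$ and $v_\emptyset=0$. These notions depend only on $g$ and $(z_i)_{i\in B}$.

**Lemma 1.** *Fix $z_1,\dots,z_n$ for which the constraints of Algorithm 1 are feasible. For almost every $g$ there is an admissible $B$ with $z_j\in U_B^+$ for all $j\notin B$. For any such set, called a support set,*

$$w_\sigma=\sigma p_B+v_B\quad\text{for all large }\sigma. \tag{2}$$

*In particular, $f_\infty=1$ on $U_B^+$. If $z_1,\dots,z_n$ are linearly independent, the support set is unique.*

*Proof.* By the Karush–Kuhn–Tucker (KKT) conditions and Carathéodory's theorem, $w_\sigma-\sigma g$ is a nonnegative combination of linearly independent vectors $z_i$, $i\in B$, whose constraints are tight. Then $w_\sigma=\sigma p_B+v_B$, and $v_B-\sigma P_Bg$ lies in the cone generated by these vectors.

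Some $B$ occurs for arbitrarily large $\sigma$. For this $B$ the coefficients of $-P_Bg$ are nonnegative, hence almost surely positive, and feasibility gives $z_j\in U_B^+$.

Conversely, for a support set the vector in (2) satisfies the KKT conditions for large $\sigma$, with positive multipliers exactly on $B$. For a linearly independent sample the multipliers are unique, and so is $B$. □

Now fix $m$ vectors $z_1,\dots,z_m$. Let $D$ be the convex cone they generate, let $\Pi_D$ be the nearest point map onto $D$, and put $C:=\{w:w\cdot z_i\ge0\text{ for all }i\}$. Moreau's decomposition gives $\Pi_Cg-g=\Pi_D(-g)$. The *statistical dimension* [10] of $D$ is

$$\delta:=\mathbb E_g\|\Pi_Dg\|^2=\mathbb E_g\operatorname{dist}(g,C)^2=\mathbb E_g\sup_{\alpha\ge0}\Big(2\sum_i\alpha_i\,g\cdot z_i-\Big\|\sum_i\alpha_iz_i\Big\|^2\Big). \tag{3}$$

The last expression shows that $\delta$ does not depend on the ambient dimension. With Fatou's lemma, it also shows that $\delta$ is lower semicontinuous in $(z_1,\dots,z_m)$.

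Assume that the constraints $w\cdot z_i\ge1$ are feasible, and let $W$ be the norm of the ordinary SVM solution for all $m$ vectors. Let $w_\sigma^{\setminus i}$ be trained without $z_i$, using the same $g$. Let $L_\sigma$ count the indices with $w_\sigma^{\setminus i}\cdot z_i<1$, and let $L_\infty$ be its eventual value. We say that the vectors are in *general position* if any of them lying on a common hyperplane $\{z:w\cdot z=1\}$ are linearly independent. This holds almost surely when $\mu$ has a density.

**Lemma 2.** *We have $\mathbb E_gL_\sigma\le\delta+\sqrt\delta\,W/\sigma$ for $\sigma>0$, and $\mathbb E_gL_\infty\le\delta$. In general position, $\mathbb E_gL_\infty=\delta$.*

*Proof.* Train on all $m$ vectors and put $r:=w_\sigma/\sigma-g$. This is the displacement from $g$ to the nearest point of $Q:=\{w:w\cdot z_i\ge1/\sigma\text{ for all }i\}$, so it is Lipschitz in $g$.

By the KKT description above, finitely many polyhedra cover the space of $g$, and on each of them $r=v_B/\sigma-P_Bg$ for a fixed $B$. Almost every $g$ is interior to one of these and has positive multipliers on $B$. At such a point $-\operatorname{div}r=|B|$.

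Deleting an index outside $B$ preserves the KKT conditions, so $L_\sigma\le|B|$. In general position the multipliers are unique. Deleting $i\in B$ then changes the solution, and the new solution must violate constraint $i$. In that case $L_\sigma=|B|$.

Gaussian integration by parts gives $\mathbb E_g|B|=-\mathbb E_g\,g\cdot r$. Since $r\in D$ and $w_0/\sigma+C\subset Q\subset C$,

$$-g\cdot r\le\|\Pi_D(-g)\|\,\|r\|\le\|\Pi_D(-g)\|\big(\|\Pi_D(-g)\|+W/\sigma\big).$$

This proves the first bound. As $\sigma\to\infty$ we have $r\to\Pi_D(-g)$, so $\mathbb E_g|B|\to\delta$ by dominated convergence. The other claims follow. □

### 2.2 The Built-in Reverser

Condition on linearly independent vectors $z_i$, $i\in B$, and consider the reflection

$$g=P_Bg+p_B\ \longmapsto\ P_Bg-p_B. \tag{4}$$

It preserves the law of $g$ and the admissibility of $B$, and it exchanges $U_B^+$ with $U_B^-$. Since $B$ becomes the support set only if all other examples fall into $U_B^+$, the sample favours the better of the two signs.

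**Lemma 3.** *Let $z_1,\dots,z_m$ be i.i.d. nonzero vectors with any law $\mu$, separable or not. Put $A_0:=\mu\{z:g\cdot z>0\}$. Then*

$$\frac{\mathbb E\,\delta}{m}\le\frac12-\frac12\,\mathbb E\Big[\big(A_0-\tfrac12\big)\big(A_0^n-(1-A_0)^n\big)\Big]\le\frac12. \tag{5}$$

*Proof.* First assume that $\mu$ has a density and $d\ge m$. The vectors are then linearly independent almost surely, so the constraints are feasible and $z_1,\dots,z_n$ have a unique support set $B^*$. Write $A_B:=\mu(U_B^+)$. By Lemma 2 and exchangeability, $1-\mathbb E\delta/m=\mathbb EA_{B^*}$.

For each $B\subset\{1,\dots,n\}$ we have $p_B\ne0$ almost surely, hence $\mu(U_B^-)=1-A_B$. Let $\chi_B$ be the indicator that $B$ is admissible. Given $g$ and $(z_i)_{i\in B}$, the probability that $B^*=B$ is $\chi_BA_B^{n-|B|}$. Averaging each term with its image under (4), we obtain

$$\begin{aligned}
\frac12-\frac{\mathbb E\delta}m&=\sum_B\mathbb E\Big[\chi_B\big(A_B-\tfrac12\big)A_B^{n-|B|}\Big]\\
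&=\frac12\sum_B\mathbb E\Big[\chi_B\big(A_B-\tfrac12\big)\big(A_B^{n-|B|}-(1-A_B)^{n-|B|}\big)\Big].
\end{aligned}$$

Every term of the last sum is nonnegative. Keeping only $B=\emptyset$ gives (5).

For general $\mu$, enlarge the dimension to at least $m$ and add independent $N(0,\varepsilon^2I)$ noise to each $z_i$. For almost every $g$ we have $\mu\{z:g\cdot z=0\}=0$, so the perturbed $A_0$ converges to the original one as $\varepsilon\to0$. Lower semicontinuity of $\delta$ and Fatou's lemma complete the proof. □

For $m=2$, the bound $\mathbb E\delta\le m/2$ is the classical fact that the mean angle between two i.i.d. directions is at most $\pi/2$.

### 2.3 IID No-Anti-learning Theorem

**Theorem 1.** *For every separable $\mu$, in any dimension, and every $n\ge1$:*

$$\mathrm{err}_\infty(\mu,n)<\frac12, \tag{6}$$

$$\mathrm{err}_\sigma(\mu,n)\le\frac12+\frac1\sigma\sqrt{\frac{\mathbb EW^2}{2(n+1)}}\qquad(\sigma>0), \tag{7}$$

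$$\Pr\big[ACC(f_\infty)\le a\big]\le(2a)^n\qquad(0<a<1/2). \tag{8}$$

*Remark 1.* For unit vectors with margin $\gamma$ we have $W\le1/\gamma$, so (7) says how large a finite start needs to be. By (8), a single run has accuracy at most $1/2-\varepsilon$ with probability at most $e^{-2n\varepsilon}$. The exponent is linear in $\varepsilon$, so shortfalls below chance are of order at most $1/n$.

*Proof.* Exchangeability gives $\mathrm{err}_\sigma\le\mathbb EL_\sigma/m$, also for $\sigma=\infty$. By Lemma 2,

$$\mathrm{err}_\infty(\mu,n)\le\mathbb E\delta/m. \tag{9}$$

If $u$ separates $\mu$, then $A_0>1/2$ for all $g$ in a neighbourhood of $u$. The expectation subtracted in (5) is therefore positive, which proves (6). Lemmas 2 and 3 and the Cauchy–Schwarz inequality give (7).

For (8) we first show that every fixed index set $B$ of size $k$ satisfies

$$\Pr\big[B\text{ is admissible},\ \mu(U_B^-)\le a\big]\le a^k. \tag{10}$$

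We use the skew two-families theorem [16], see also [13]:

> If sets $B_1,\dots,B_M$ of size $k$ and sets $V_1,\dots,V_M$ of size at most $\ell$ satisfy $V_s\cap B_s=\emptyset$ for all $s$ and $V_s\cap B_t\ne\emptyset$ for all $s<t$, then $M\le\binom{k+\ell}{k}$.

Fix $g$ and vectors $z_1,\dots,z_N$. For admissible $B$ put $V(B):=\{j\notin B:z_j\in U_B^-\}$. Let $B_1,\dots,B_M$ be all the admissible $k$-sets with $|V(B)|\le\ell$, and put $q_s:=\sigma p_{B_s}-v_{B_s}$. Choose $\sigma$ so large that, for every $s$:

- the vector $q_s-\sigma g=-\sigma P_{B_s}g-v_{B_s}$ is a positive combination of the $z_i$, $i\in B_s$;
- an index $j\notin B_s$ belongs to $V(B_s)$ exactly when $q_s\cdot z_j\le-1$.

We have $q_s\cdot z_i=-1$ for $i\in B_s$. By the first property and the KKT conditions, $q_s$ is thus the unique point of $\{w:w\cdot z_i\ge-1,\ i\in B_s\}$ nearest to $\sigma g$. Number the sets so that $\|q_s-\sigma g\|$ is nondecreasing.

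Suppose that $s<t$ and $V(B_s)\cap B_t=\emptyset$. Then $q_s\cdot z_j\ge-1$ for all $j\in B_t$, with strict inequality on the nonempty set $B_t\setminus B_s$. Hence $q_s$ is feasible for $B_t$, differs from $q_t$, and is at least as close to $\sigma g$. This contradicts uniqueness. The two-families theorem now gives $M\le\binom{k+\ell}k$.

Take the $z_j$ i.i.d., fix $a'>a$, and let $\ell=\lfloor a'N\rfloor$. By exchangeability,

$$\Pr\big[B\text{ is admissible},\ |V(B)|\le\ell\big]\le\binom{k+\ell}k\Big/\binom Nk\ \longrightarrow\ (a')^k\qquad(N\to\infty).$$

Given $g$ and $(z_i)_{i\in B}$, the law of large numbers gives $|V(B)|/N\to\mu(U_B^-)$. Fatou's lemma, followed by $a'\downarrow a$, proves (10).

By the reflection (4), inequality (10) also holds with $U_B^+$ in place of $U_B^-$. If $ACC(f_\infty)\le a$, then Lemma 1 provides an admissible $B$ with $\mu(U_B^+)\le a$ and with the other $n-|B|$ examples in $U_B^+$. Therefore

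$$\Pr[ACC(f_\infty)\le a]\le\sum_{k=0}^n\binom nk a^k\,a^{n-k}=(2a)^n.\qquad\square$$

Algorithm 1 extends to a kernel $K$ with a measurable feature map into a separable Hilbert space. The function $x\mapsto g\cdot x$ is replaced by a centred Gaussian process with covariance $K$.

**Corollary 1.** *Suppose that finite samples are almost surely separable in the feature space of $K$. Then $\mathrm{err}_\infty\le1/2$ and (8) holds. In particular, this is true for arbitrarily noisy labels if $K$ is strictly positive definite and the law of $x$ has no atoms.*

*Proof.* Draw $N$ examples and let $\mu_N$ be the uniform law on their signed feature vectors. It is separable and finite-dimensional, so Theorem 1 applies to it.

The $j$th moment of $ACC(f_\infty)$ is the probability that $j$ fresh examples are all classified correctly. Its value under $\mu_N$, averaged over the draw, differs from its value under $\mu$ by at most $(n+j)^2/N$, which bounds the probability of a repeated index. Hence the laws of the accuracy converge weakly. This gives $\mathrm{err}_\infty\le1/2$ and $\Pr[ACC<a']\le(2a')^n$. Now let $a'\downarrow a$. □

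**Corollary 2.** *Suppose that a hyperplane, not necessarily through the origin, strictly separates the two classes. Draw $n$ independent examples $x_i^+$ and $x_i^-$ from each class, and train on $z_i:=x_i^+-x_i^-$. The ranking by $w_\sigma\cdot x$, as $\sigma\to\infty$, satisfies $\mathbb E\,AROC>1/2$ and $\Pr[AROC\le a]\le(2a)^n$.*

*Proof.* The differences are i.i.d. and separable, and the $AROC$ is at least the accuracy on them. □

## 3 Worst-Case Learning Curves

Let $\xi$ be a standard normal variable, $\varphi$ its density, and

$$\psi_0(t):=\Pr[\xi>t],\qquad\psi_1(t):=\mathbb E(\xi-t)_+,\qquad\psi_2(t):=\mathbb E(\xi-t)_+^2.$$

Then $\psi_1'=-\psi_0$ and $\psi_2'=-2\psi_1$. Integration by parts gives

$$\mathbb E\,\xi(\xi-t)_+=\psi_0,\qquad\psi_1=\varphi-t\psi_0,\qquad\psi_2=\psi_0-t\psi_1,\qquad 2\psi_1-t\psi_2=\mathbb E(\xi-t)_+^3\ge0. \tag{11}$$

We also use two standard properties of the Mills ratio $\psi_0/\varphi$. It is decreasing on $\mathbb R$, and it is at least $1/(1+t)$ for $t\ge0$.

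### 3.1 An Extremal Dataset

**Dataset.** For $\lambda>0$, let $\mu_{\lambda,N}$ be uniform on the $N$ modes

$$z=\lambda e_0+e_j\in\mathbb R^{N+1},\qquad j=1,\dots,N.$$

It has margin $\lambda/\sqrt{1+\lambda^2}$. As $N\to\infty$, a sample of fixed size has distinct modes with probability tending to one.

**Proposition 1.** *For each $0<a<1/2$ there is $c_a>0$ such that, for every $n\ge1$, some $\mu_{\lambda,N}$ gives*

$$\Pr[ACC(f_\infty)\le a]\ge c_a(2a)^n/\sqrt n.$$

*Proof.* Let $t>0$ solve $\psi_0(t)=a$, and suppose that the training modes are $1,\dots,n$. The vector $w_\sigma/\sigma$ tends to the projection $p$ of $g$ onto $\{w:w\cdot z_i\ge0,\ i\le n\}$. Its coordinates satisfy $p_j=g_j$ for $j>n$, and $\theta:=\lambda p_0$ minimizes

$$(\theta/\lambda-g_0)^2+\sum_{i=1}^n(-g_i-\theta)_+^2.$$

As $N\to\infty$ the accuracy tends to $\psi_0(-\theta)$, which is below $a$ exactly when $\theta<-t$. Put $S:=\sum_{i=1}^n(t-g_i)_+$. The derivative of the displayed convex function at $-t$ shows that $\theta<-t$ exactly when $-g_0>t/\lambda+\lambda S$. Consequently

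$$\liminf_{N\to\infty}\Pr[ACC\le a]\ge\mathbb E\,\psi_0(t/\lambda+\lambda S)\ge\mathbb E\left[e^{-2tS}\,\frac{\varphi(t/\lambda-\lambda S)}{1+t/\lambda+\lambda S}\right].$$

Moreover,

$$\mathbb Ee^{-2t(t-\xi)_+}=\psi_0(t)+\int_0^\infty\varphi(t+s)\,ds=2a.$$

Thus $e^{-2tS}/(2a)^n$ is the density of a new probability measure. Under it the summands of $S$ are i.i.d., with mean $b>0$ and variance $v$ depending only on $a$.

Choose $\lambda^2=t/(nb)$. Then $t/\lambda=\sqrt{tnb}$, and under the new measure $t/\lambda-\lambda S$ has mean zero and variance $tv/b$. By Chebyshev's inequality, the fraction above is at least a positive constant times $n^{-1/2}$ with probability at least $1/2$. It remains to take $N$ large. □

### 3.2 Data with a Given Margin

**Theorem 2.** *Let $0<\gamma<1$ and $\tau:=(n+1)\gamma^2/(1-\gamma^2)$. Let $t>0$ be the unique solution of $t=\tau\psi_1(t)$. Then*

$$\psi_0(t)-\frac2{n+1}\ \le\ \sup_\mu\mathrm{err}_\infty(\mu,n)\ \le\ \psi_0(t)+\frac1{n+1},$$

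*where the supremum is over all laws with margin $\gamma$, in all dimensions.*

*Remark 2.* The curve satisfies $\psi_0(t)=\frac12-\frac\tau{2\pi}+O(\tau^2)$ as $\tau\to0$, and $\psi_0(t)\sim2(\ln\tau)/\tau$ as $\tau\to\infty$.

The main step extends Lemma 3 from cones to polyhedra. Its bound is the value for orthonormal constraints.

**Lemma 4.** *Let $h_1,\dots,h_m$ be i.i.d. unit vectors with any law, independent of $g$, and let $Q_\theta:=\{w:w\cdot h_i\le\theta\text{ for all }i\}$. For every $\theta\ge0$,*

$$\mathbb E\operatorname{dist}(g,Q_\theta)^2\le m\,\psi_2(\theta).$$

*Proof.* By quadratic programming duality,

$$\operatorname{dist}(g,Q_\theta)^2=\max_{\alpha\ge0}\Big(\|g\|^2-\Big\|g-\sum_i\alpha_ih_i\Big\|^2-2\theta\sum_i\alpha_i\Big). \tag{12}$$

This is lower semicontinuous in the $h_i$. After enlarging the dimension, adding small independent noise and normalizing, we may therefore assume that the $h_i$ are linearly independent.

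Condition on them and put $F(\theta):=m^{-1}\mathbb E_g\operatorname{dist}(g,Q_\theta)^2$. We claim that

$$\frac{F(\theta)-\psi_2(\theta)}{\psi_1(\theta)^2}\quad\text{is nonincreasing in }\theta. \tag{13}$$

The maximizer $\alpha$ in (12) is unique. The value is convex and differentiable in $\theta$, with derivative $-2\sum_i\alpha_i$. By complementary slackness it equals $\sum_i\alpha_i(g\cdot h_i-\theta)$.

Fix $i$ and write $g=\xi h_i+g'$ with $g'\perp h_i$. Substituting $\beta=\alpha_i-\xi$ turns (12) into the minimization of

$$\Big\|g'-\beta h_i-\sum_{j\ne i}\alpha_jh_j\Big\|^2+2\theta\Big(\beta+\sum_{j\ne i}\alpha_j\Big)$$

over $\beta\ge-\xi$ and $\alpha_j\ge0$. Minimizing over the $\alpha_j$ leaves a strictly convex, coercive function of $\beta$ which does not involve $\xi$. Denote its minimizer on $\mathbb R$ by $-T_i$. Then

$$\alpha_i=(\xi-T_i)_+,\qquad\text{with }T_i\text{ independent of }\xi.$$

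Let $T$ be $T_i$ for a uniformly random $i$. Convexity allows differentiation under the expectation, so (11) yields

$$F(\theta)=\mathbb E\psi_0(T)-\theta\,\mathbb E\psi_1(T),\qquad F'(\theta)=-2\,\mathbb E\psi_1(T). \tag{14}$$

For all real $s$,

$$\varphi(\theta)\big(\psi_1(s)-\psi_1(\theta)\big)\ge\psi_0(\theta)\big(\psi_0(s)-\psi_0(\theta)\big). \tag{15}$$

Indeed, the difference of the two sides vanishes at $s=\theta$. Its derivative $\psi_0(\theta)\varphi(s)-\varphi(\theta)\psi_0(s)$ has the sign of $s-\theta$, because the Mills ratio decreases.

Put $\Delta:=F-\psi_2$. By (11) and (14),

$$\mathbb E\psi_1(T)-\psi_1(\theta)=-\Delta'/2,\qquad\mathbb E\psi_0(T)-\psi_0(\theta)=\Delta-\theta\Delta'/2.$$

Average (15) over $s=T$ and use $\varphi-\theta\psi_0=\psi_1$. The result is $\psi_1\Delta'+2\psi_0\Delta\le0$. Since $(\Delta/\psi_1^2)'=(\psi_1\Delta'+2\psi_0\Delta)/\psi_1^3$, this proves (13).

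We have $\psi_2(0)=1/2$ and $\psi_1(0)^2=1/(2\pi)$, so (13) gives

$$F(\theta)\le\psi_2(\theta)+2\pi\psi_1(\theta)^2\big(F(0)-\tfrac12\big).$$

Finally, $mF(0)$ is the statistical dimension of the cone generated by the $h_i$. Lemma 3 gives $\mathbb EF(0)\le1/2$, and the lemma follows. □

*Proof of Theorem 2.* Put $\lambda:=\gamma/\sqrt{1-\gamma^2}$, so that $\tau=m\lambda^2$. We may assume $d\ge2$. Write $z_i=c_iu-\rho_ih_i$, where $h_i\perp u$ is a unit vector and $\rho_i\ge0$; use a fixed $h_i$ when $\rho_i=0$. The margin condition says that $c_i\ge\lambda\rho_i$.

If $w'\perp u$ and $w'\cdot h_i\le t$ for all $i$, then $(t/\lambda)u+w'\in C$. Applying (3), and Lemma 4 in the space $u^\perp$, we get

$$\mathbb E\delta\le1+\frac{t^2}{\lambda^2}+m\psi_2(t)=1+m\big(t\psi_1(t)+\psi_2(t)\big)=1+m\psi_0(t).$$

With (9), this is the upper bound.

For the lower bound use $\mu_{\lambda,N}$, and condition on the $m$ modes being distinct, say $1,\dots,m$. The test vector lies outside the span of the training vectors. Hence $p_B\cdot z_m\ne0$ almost surely, and $z_m$ is misclassified exactly when $z_m\notin U_B^+$. By Lemma 2 this has probability $\delta/m$.

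Insert $\alpha_i=(g_i-t)_+$ in (3). With all functions evaluated at $t$, equation (11) gives

$$\frac\delta m\ge2\psi_0-\psi_2-\lambda^2\big(m\psi_1^2+\psi_2\big)=\psi_0-\frac{t\psi_2}{m\psi_1}\ge\psi_0-\frac2m.$$

Now let $N\to\infty$. □

### 3.3 Data of a Given Dimension

**Theorem 3.** *Let $X$ have the binomial law with parameters $n$ and $1/2$, and put*

$$E_{n,d}:=\frac{\frac12+\mathbb E\min(X,d-1)}{n+1}.$$

*Then, with the supremum over all separable laws on $\mathbb R^d$,*

$$E_{n,d}-\frac1{n+1}\ \le\ \sup_\mu\mathrm{err}_\infty(\mu,n)\ \le\ E_{n,d}.$$

*Proof.* We use two known results.

(i) Let $D\subset\mathbb R^d$ be a polyhedral cone which is not a subspace, with conic intrinsic volumes $\nu_j$. Then $\delta=\sum_jj\nu_j$. A uniformly random subspace of codimension $k<d$ meets $D\setminus\{0\}$ with probability $\pi_k=2(\nu_{k+1}+\nu_{k+3}+\cdots)$ [10]. Since $\pi_0=1$, it follows that $\delta=\frac12+\sum_{k=1}^{d-1}\pi_k$.

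(ii) The convex hull of $n+1$ i.i.d. points with a density on $\mathbb R^k$ contains the origin with probability at most $\Pr[X\ge k]$ [15]. Equality holds for symmetric laws [17].

Suppose that $\mu$ is separable and has a density. Realize the random subspace as the kernel of a $k\times d$ Gaussian matrix $G$. Since $0\notin\operatorname{conv}\{z_i\}$, this kernel meets $D\setminus\{0\}$ exactly when $0\in\operatorname{conv}\{Gz_i\}$. Applying (ii) conditionally on $G$ and summing over $k$ gives $\mathbb E\delta\le mE_{n,d}$.

For general separable $\mu$, add small noise uniform on a half-ball in the direction $u$, and use lower semicontinuity. The upper bound now follows from (9).

For the lower bound we may assume $d\ge2$. Take $\hat z:=(\lambda|\xi_0|,\xi_1,\dots,\xi_{d-1})$ with independent standard normal $\xi_j$. For $k\le d-1$ and $\lambda\to0$, the points $G\hat z_i$ converge to points which, given $G$, are i.i.d. nondegenerate centred Gaussians. Almost surely the origin is not on the boundary of their hull. Thus the equality case of (ii) gives $\mathbb E\delta/m\to E_{n,d}$.

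Fix $\lambda$ and let $z:=\Lambda^{\omega}\hat z$, where $\Lambda>1$ and $\omega$ is independent and uniform on $[0,1]$. This law is separable and has a density, and the rescaling does not change $\delta$. Let $B$ be a support set of the training sample. By Lemma 2, $\Pr[z_m\notin U_B^+]=\mathbb E\delta/m$.

A point $z_m\notin U_B^+$ is classified correctly only if $p_B\cdot z_m=0$ and $0<v_B\cdot z_m<1$. Almost surely this forces $p_B=0$, and then $v_B\cdot z_i\ge1$ for every $i\le n$. For the training index $i$ with the smallest $\omega_i$ we get

$$0<\frac{v_B}{\|v_B\|}\cdot\hat z_m<\Lambda^{\omega_i-\omega_m}\|\hat z_i\|.$$

The right side tends to zero as $\Lambda\to\infty$, unless $\omega_m$ is the smallest of all $m$ exponents, which has probability $1/m$. The vector $\hat z_m$ is independent of the other variables in this display, and its one-dimensional marginals have uniformly bounded densities. Hence

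$$\liminf_{\Lambda\to\infty}\mathrm{err}_\infty\ge(\mathbb E\delta-1)/m.$$

Letting $\lambda\to0$ completes the proof. □

## 4 Discussion

**The role of independence.** Lemma 3 has no counterpart for a fixed sample. For $z_j=e_j-c(e_1+\dots+e_m)$ and $c\uparrow1/m$, the cone tends to a half-space and $\delta\to m-\frac12$. Leave-one-out testing on such a set, which resembles the class symmetric data of [2], still shows nearly perfect anti-learning. Independent sampling cannot produce such sets often enough to push the expected error above $1/2$.

**Random starts and reversers.** The two remedies do different jobs. On dataset (1), an unseen mode $z$ has $w_\sigma\cdot z\le\sigma g\cdot z$, so it is classified correctly with probability at most $1/2$. The expected accuracy of $f_\infty$ therefore lies between $1/2$ and $1/2+n/(2d)$. The gain comes from modes seen in training, in agreement with the No Free Lunch theorems [18]. A successful reverser does much better on these data. What the random start provides is a guarantee for all separable data, with the training sample still fitted.

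**Small samples.** For $1/\gamma\ll n\ll1/\gamma^2$, Theorem 2 guarantees an advantage over guessing of $(1+o(1))\,n\gamma^2/(2\pi)$. No algorithm can guarantee more than about $\pi$ times this. Indeed, on $1/\gamma^2$ equiprobable orthonormal points with a random labelling, the average advantage of any algorithm is at most $n\gamma^2/2$.

**Large samples.** For unit vectors the ordinary SVM has expected error at most $\min(d,\gamma^{-2})/(n+1)$ [3]. Theorem 3 shows that the random start keeps the dimension bound, and improves it to $E_{n,d}\le\min\big(\frac12,\frac{d-1/2}{n+1}\big)$. The margin bound loses a logarithmic factor, and Theorem 2 shows that this loss does occur for $f_\infty$.

## 5 Conclusions

A linear or kernel machine can fit its training data and still be free of anti-learning on every i.i.d. source. Moving the centre of the SVM regularizer to a distant Gaussian point achieves this. Accuracy below any fixed level $a<1/2$ then has exponentially small probability, with an exactly known worst-case exponent, and both worst-case learning curves are known to within $O(1/n)$.

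We leave two questions open. One is whether some rule which fits the sample satisfies (6) without the logarithmic loss in the margin bound. The other is whether a uniformly random separating hyperplane can anti-learn.
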